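# Volatility of volatility over long samples: observationally equivalent models and the exact minimax error

Claude

*Autonomous unpublished manuscript*

**Abstract.** From one day of prices sampled with mesh $\Delta$, the integrated volatility of volatility can be estimated with an error of order $\Delta^{1/4}$. We show that, uniformly over models with bounded moments, no number of days improves this order for the average volatility of volatility, even when the price is a martingale. The obstruction is a failure of identification. Every regular one-factor model has a twin, with drifts bounded in every $L^q$, whose sampled prices have exactly the same law and whose volatility of volatility differs by order $\Delta^{1/4}$. We find the exact minimax constant over long samples and a recursive estimator that attains it. The same order holds among stationary models. With microstructure noise it becomes $\Delta^{1/8}$.

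**Keywords:** volatility of volatility, non-parametric estimation, partial identification, minimax risk, filtering.

**JEL Classification:** C14, C58.

## 1 Introduction

On a fixed horizon, the estimation of the volatility of volatility is well developed. The estimators of Aït-Sahalia and Jacod (2014) and Vetter (2015) have an error of order $\Delta^{1/4}$, and Li, Liu and Zhang (2022) obtain $\Delta^{1/8}$ with noise. Hoffmann (2002) proves a lower bound of order $\Delta^{1/4}$ in a parametric model, and Liu (2026) derives minimax rates under infinite-variation jumps.

Toscano, Livieri, Mancino and Marmi (2024) give central limit theorems for a Fourier estimator that avoids estimating the spot volatility. They apply it to more than three thousand days of five-minute returns, in order to describe the level and persistence of the volatility of volatility and its relation to returns.

With 78 returns a day, $\Delta^{1/4}$ is about one third. An empirical study of this kind therefore relies on the daily errors averaging out. Since the limit laws are centered, one may hope for an error of order $\Delta^{1/4}T^{-1/2}$ after $T$ days, and fixed-horizon lower bounds do not exclude this. The long-span theory of Kanaya and Kristensen (2016) assumes a Markov volatility, and the bias calculations of Toscano and Recchioni (2022) are parametric. To our knowledge, the accuracy attainable from a long sample in the non-parametric model was not known.

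We prove that the worst-case error does not average out. Let $G$ bound the mean volatility of volatility, $Q$ the mean quarticity, and $B$ the root mean square of the part of the volatility drift for which no smoothness is assumed. As $\Delta\to0$ and $T\to\infty$, at any relative speed, the minimax mean absolute error is asymptotic to
$$2B\,(2GQ\Delta)^{1/4}.$$
The factor $(2GQ\Delta)^{1/4}$ is the root mean square error of the best exponentially weighted estimator of the *spot* variance (compare Foster and Nelson, 1996). An estimator can skip the pre-estimation of the spot volatility, but it cannot escape the error of that step.

The lower bound rests on the following construction. Add Brownian noise to the volatility, together with a drift that pulls it towards the values that are likely given past returns. The two changes can be balanced so that the conditional law of the volatility, and hence the law of the returns, stays exactly the same. That conditional law has width $\Delta^{1/4}$, so a drift of order one conceals a change of order $\Delta^{1/4}$ in the volatility of volatility.

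Several ingredients are classical. Trading diffusion against the logarithmic derivative of a density goes back to Nelson (1967). Processes with prescribed marginals appear in Gyöngy (1986) and Brunick and Shreve (2013). Distinct linear Gaussian systems with a common filter are familiar from realization theory (Lindquist and Picci, 2015) and from particle filtering (Taghvaei and Mehta, 2016). We bound the score of the filter by the method of Bismut (1981) and Bobrovsky and Zakai (1976). Our contribution is the exact equivalence for sampled stochastic volatility models, its sharp cost, and the matching estimator.

Section 2 gives the assumptions and the estimator, and Section 3 states the theorems. Section 4 discusses the stylized facts and Section 5 concludes. Appendix A contains the proofs and Appendix B the lemma on the score of the filter.

## 2 Average volatility of volatility: definitions and assumptions

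The log-price is observed at $t_i=i\Delta$, $i=0,\dots,n$, where $\Delta\le1$ and $T=n\Delta\ge1$. We write $\|\cdot\|_q$ for the norm of $L^q(P)$.

**(A.I)** The log-price $p$ and the variance $v=\sigma^2$ satisfy
$$dp(t)=b(t)\,dt+\sigma(t)\,dW_t,\qquad dv(t)=\beta(t)\,dt+\gamma(t)\,dZ_t,$$
with progressively measurable coefficients and possibly correlated Brownian motions. The leverage is $\ell=d[p,v]/dt$, so that $|\ell|\le|\sigma\gamma|$.

**(A.II)** For every $t$, the $L^8$ norms of $v(t),b(t),\beta(t),\gamma(t)$ are at most $K$.

**(A.III)** We have $\beta=\beta^0+u$ with $\|\beta^0(t)\|_4\le K$, and $\|f(t)-f(s)\|_4\le K|t-s|^{1/2}$ for $f=b,\ell,\beta^0$. Moreover,
$$\frac1T\int_0^TE\gamma^2(t)\,dt\le G,\qquad \frac1T\int_0^TEv^2(t)\,dt\le Q,\qquad \frac1T\int_0^TEu^2(t)\,dt\le B^2 .$$

Toscano et al. (2024) assume continuous drifts, with no modulus of continuity. Here we impose uniform moment bounds, and the term $u$ represents the lack of a modulus. Assumption (A.III) is needed only for the exact constant.

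Let $\mathcal C(K)$ be the class of models satisfying (A.I)–(A.II), and $\mathcal C(K,G,Q,B)$ the subclass satisfying (A.III). The target and the minimax risk are
$$\Gamma_T=\frac1T\int_0^T\gamma^2(t)\,dt,\qquad \mathcal R(\mathcal C)=\inf_{\widehat\Gamma}\ \sup_{\mathcal C}\ E|\widehat\Gamma-\Gamma_T|,$$
where the infimum is over all functions of the observations.

To define the estimator, fix $0<\alpha\le\lambda\le1$, and put $k=\lceil1/\alpha\rceil$ and $y_i=(p(t_i)-p(t_{i-1}))^2/\Delta$. Start from $m_k=k^{-1}\sum_{i=1}^ky_i$ and $s_k=0$. For $i>k$ let
$$w_i=y_i-m_{i-1},\qquad m_i=m_{i-1}+\alpha w_i,\qquad s_i=(1-\lambda)s_{i-1}+w_i .$$
Thus $m$ is an exponentially weighted variance forecast and $w$ is its forecast error. Set
$$\widehat\Gamma_{\alpha,\lambda}=\frac1T\sum_{i=k+1}^n\Big(\alpha^2w_i^2+2\alpha(\alpha+\lambda-\alpha\lambda)\,w_is_{i-1}\Big).\tag{1}$$
This is the realized variance of the forecast plus a weighted sum of its realized autocovariances, in the spirit of Barndorff-Nielsen et al. (2008). It needs no quarticity correction.

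## 3 Minimax theorems and equivalent models

All constants below are independent of $\Delta$ and $T$.

**Theorem 3.1.** *Let $G,Q,B>0$, and let $K$ be large enough in terms of them. There are $C,\Delta_0>0$ such that, for all $\Delta\le\Delta_0$ and all $T\ge1$,*
$$2B(2GQ)^{1/4}-C\Delta^{1/4}\ \le\ \frac{\mathcal R(\mathcal C(K,G,Q,B))}{\Delta^{1/4}}\ \le\ 2B(2GQ)^{1/4}+C\big(T^{-1/4}+\Delta^{1/8}\big).$$
*The upper bound is achieved by (1) with $\alpha=\sqrt{G\Delta/(2Q)}$ and $\lambda=\min(\alpha\sqrt T,1)$.*

*The lower bound already holds for two models with martingale prices, no leverage and constant volatility of the log-variance. In these two models the whole sequence $(p(t_i))_{i\ge0}$ has the same law.*

These two models are instances of a general construction. Call a smooth function *tame* if it and each of its derivatives grow at most exponentially. A *reference model* is a model
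$$dX=\kappa(X)\,dt+dZ,\qquad dp=b(X)\,dt+\sigma(X)\big(\rho\,dZ+\sqrt{1-\rho^2}\,dW^\perp\big),\qquad p(0)=0,\tag{2}$$
with the following properties:

- $Z$ and $W^\perp$ are independent Brownian motions, $|\rho|<1$, and $b$ is tame.
- $\kappa$ and $\log\sigma$ are smooth, with bounded derivatives of every positive order.
- $x\kappa(x)\le C-cx^2$ for some $c>0$, and $X$ is stationary.

The law of $X_t$ then has Gaussian tails. With $V=\sigma^2$, the volatility of volatility is $V'(X)^2$.

To allow for a new source of randomness, let $Y$ be an independent stationary diffusion satisfying the same conditions as $X$. For $t\in[t_i,t_{i+1}]$ put
$$\Xi_t=\big((p(t_j),Y_{t_j})_{j\le i},\ p(t),\ X_t,\ Y_t\big).$$

**Theorem 3.2.** *Take a reference model and tame functions $a(x,y)$, $\chi(x,y)$ with $(\rho\sigma+\chi)^2\le(1+a)V$. For every $\Delta\le1$ there is a continuous process $(\tilde p,\tilde X,\tilde Y)$ on $[0,\infty)$ with the following properties.*

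*(i) For every $t$, $\tilde\Xi_t$ has the law of $\Xi_t$. In particular, the sampled prices have the same law in both models. The process $\tilde Y$ has the law of $Y$.*

*(ii) The price $\tilde p$ satisfies (A.I) with $\tilde v=V(\tilde X)$ and*
$$\tilde\gamma^2=(1+a)V'^2,\qquad \tilde\ell=(\rho\sigma+\chi)V',$$
$$\tilde b=b+\partial_x\chi-\chi S,\qquad \tilde\beta=\kappa V'+\tfrac12(1+a)V''+\tfrac12V'(\partial_xa-aS).$$
*The functions are evaluated at $(\tilde X_t,\tilde Y_t)$, and $S=S(t,\tilde\Xi_t)$.*

*(iii) For every $q<\infty$, $\sup_t\|S(t,\tilde\Xi_t)\|_q\le C_q\Delta^{-1/4}$.*

The function $-S$ is the logarithmic derivative in $x$ of the conditional density of $X_t$, given the other coordinates of $\Xi_t$. When $\chi=0$ the price drift is unchanged, so a martingale price remains a martingale.

In Theorem 3.2 the volatility reacts to returns on the observer's own grid. The next result shows that the order $\Delta^{1/4}$ does not depend on this feature. Call a model *stationary* if its coefficients and price increments are jointly stationary under all real time shifts. Write $\mathcal C_{\rm st}(K)$ for the stationary models in $\mathcal C(K)$.

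**Theorem 3.3.** *For large $K$, small $\Delta$ and all $T\ge1$,*
$$\Delta^{1/4}\le\mathcal R(\mathcal C_{\rm st}(K))\le\mathcal R(\mathcal C(K))\le C\Delta^{1/4}.$$
*The upper bound is achieved by (1) with $\alpha=\lambda=\sqrt\Delta$.*

*Moreover, $\mathcal C_{\rm st}(K)$ contains two ergodic models with continuous coefficients whose returns have the same law on every deterministic grid with spacings at least $\Delta$, and whose values of $E\gamma^2$ differ by $4\Delta^{1/4}+O(\Delta^{1/2})$.*

Here the price drift conceals a change of order $\Delta^{1/2}$ in the variance, and the volatility of volatility moves by its square root. Liu (2026) obtains a square-root law for jumps.

**Remark 3.4.** Take any reference model with non-constant $V$, and let $a=\pm\Delta^{1/4}$ and $\chi=0$. For small $\Delta$, both twins lie in a fixed class $\mathcal C(K)$, and their values of $E\gamma^2$ differ by $2\Delta^{1/4}EV'(X)^2$. Conversely, equivalent models give (1) the same expectation. By Theorem 3.3, their values of $E\Gamma_T$ differ by at most $2C\Delta^{1/4}$. Hence the identified set has diameter of exact order $\Delta^{1/4}$ at *every* such model.

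Finally, suppose that we observe $p(t_j)+\varepsilon_j$, where $\varepsilon_j\sim\mathcal N(0,\omega^2)$ with known $\omega>0$. We assume that $\varepsilon_j$ is $\mathcal F_{t_j}$-measurable and independent of $\mathcal F_{t_j-}$. The volatility may therefore react to past noisy prices.

**Theorem 3.5.** *With these observations, for large $K$, small $\Delta$ and all $T\ge1$,*
$$c\Delta^{1/8}\le\mathcal R(\mathcal C(K))\le C\Delta^{1/8},\qquad c>0.$$
*The lower bound holds for two models with martingale prices and identical laws of the observations.*

## 4 Consequences for the stylized facts

**Without a bound on the drifts.** Take $V=e^x$, $\kappa=-x$ and $b=0$ in (2), so that $\gamma^2=v^2$. For any tame $\Lambda\ge0$, apply Theorem 3.2 with $\chi=-\rho\sigma$ and $a=\Lambda(y)e^{-2x}-1$.

The twin has $\tilde\gamma^2=\Lambda(\tilde Y)$, whose distribution and persistence we are free to choose. Its sampled values are independent of all sampled prices, and at each time it is independent of the variance. The choice $\Lambda=0$ gives a variance of finite variation. Yet the returns have exactly the law of the reference model. If $\rho=0$, both prices are martingales.

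The same applies to the instantaneous version of the second-order leverage effect suggested by Toscano et al. (2024). Take $\rho<0$, $\chi=0$ and $a=Ae^{-4x}$ with $A\ge0$. Then
$$E\,\frac{d[\tilde p,\tilde\gamma^2]}{dt}=2\rho\,E\big[e^{5X/2}-Ae^{-3X/2}\big].$$
This changes sign as $A$ grows. The price remains a martingale, and the ordinary leverage function is unchanged.

**With a bound on the drifts.** The mean volatility of volatility is then identified up to order $\Delta^{1/4}$. Consider a confidence interval for $E\Gamma_T$ with coverage $1-\epsilon$ over $\mathcal C(K,G,Q,B)$. Under the common law of the two models in Theorem 3.1, it contains both target values with probability at least $1-2\epsilon$. On that event its length is at least $4B(2GQ\Delta)^{1/4}-C\sqrt\Delta$, however many days are used.

These results do not contradict central limit theorems for a fixed model as $\Delta\to0$, because the twins depend on $\Delta$. They describe what data at a given frequency can rule out.

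## 5 Conclusions

The rates $\Delta^{1/4}$ and $\Delta^{1/8}$, known as one-day statistical rates, are also limits of identification. Over long samples without noise, the minimax error equals twice the size of the irregular volatility drift times the tracking error of the spot variance. Greater precision requires assumptions on that drift, or data other than the sampled prices.

Theorem 3.2 can preserve the martingale property, but its twins depend on the grid. Theorem 3.3 gives stationary twins, but uses a price drift. We have not determined whether exact twins at distance $\Delta^{1/4}$ within $\mathcal C(K)$ can have both properties.

## 6 Appendix A: proofs

Write $I_i=[t_{i-1},t_i]$, $v_i=v(t_i)$ and $E_i=E[\,\cdot\,|\mathcal F_{t_i}]$. The notation $O_q(\cdot)$ refers to the $L^q$ norm. In Sections 6.1–6.4 we take $\alpha=c_\alpha\sqrt\Delta$ for a fixed $c_\alpha>0$, and $\Delta$ small.

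### 6.1 Preliminary decomposition

Put
$$d_i=v_i-v_{i-1},\qquad \zeta_i=y_i-v_{i-1},\qquad \eta_i=d_i-\alpha\zeta_i,\qquad e_i=v_i-m_i .$$
Then $w_i=e_{i-1}+\zeta_i$, and
$$e_i=e_{i-1}+d_i-\alpha w_i=(1-\alpha)e_{i-1}+\eta_i.\tag{3}$$
Abbreviate $e_{i-1},s_{i-1},d_i,w_i$ by $e,s,d,w$. Expanding gives
$$e_i^2-e^2=d^2+\alpha^2w^2+2ed-2\alpha w(e+d),$$
$$e_is_i-es=-\lambda es+(1-\lambda)s(d-\alpha w)+w(e+d)-\alpha w^2 .$$
Add $2\alpha$ times the second line to the first, and substitute $es=ws-\zeta_is$. Summing over $k<i\le n$, with $\Phi_i=e_i^2+2\alpha e_is_i$, we obtain the exact identity
$$T\,\widehat\Gamma_{\alpha,\lambda}=\sum d_i^2+2\sum\big(e_{i-1}+\alpha(1-\lambda)s_{i-1}\big)d_i+2\alpha\lambda\sum s_{i-1}\zeta_i+\Phi_k-\Phi_n.\tag{4}$$

### 6.2 Step I. Moment bounds

Assume (A.I)–(A.II). For $t\in I_i$ let $r(t)=p(t)-p(t_{i-1})$. By the Burkholder–Davis–Gundy inequality, $r(t)$ and $v(t)-v_{i-1}$ are $O_8(\sqrt\Delta)$. Itô's formula gives
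$$\zeta_i=\frac2\Delta\int_{I_i}r\sigma\,dW+\frac2\Delta\int_{I_i}rb\,dt+\frac1\Delta\int_{I_i}(v-v_{i-1})\,dt.\tag{5}$$
The last two terms are $O_4(\sqrt\Delta)$. Hence
$$\|\zeta_i\|_4\le C,\qquad \|E_{i-1}\zeta_i\|_4\le C\sqrt\Delta .\tag{6}$$
It follows that $\|\eta_i\|_4\le C\sqrt\Delta$ and $\|E_{i-1}\eta_i\|_4\le C\Delta$.

For adapted $\xi_j$ and deterministic $c_j$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum c_j\xi_j\Big\|_4\le C\Big(\sum c_j^2\Big)^{1/2}\max_j\|\xi_j\|_4+\sum|c_j|\,\max_j\|E_{j-1}\xi_j\|_4.\tag{7}$$
In particular, $\|e_k\|_4\le C(\sqrt{k\Delta}+k^{-1/2}+\sqrt\Delta)\le C\Delta^{1/4}$. Now solve the recursions for $e_i$ and $s_i$ and apply (7). Since $\lambda\ge\alpha$,
$$\|e_i\|_4\le C\Delta^{1/4},\qquad \|s_i\|_4\le C\big(\lambda^{-1/2}+\Delta^{1/4}\lambda^{-1}\big)\le C\lambda^{-1/2}.\tag{8}$$

### 6.3 Step II. Isolating the drift term

Define
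$$D=\frac2T\sum_{i>k}e_{i-1}\int_{I_i}\beta\,dt,\qquad \delta=\max_i\|E_{i-1}\zeta_i\|_2 .$$
We bound the terms of (4), divided by $T$, in $L^1$.

*First sum and boundary terms.* We have $d_i^2-\int_{I_i}\gamma^2dt=2\int_{I_i}(v-v_{i-1})\,dv$. The drift and martingale parts each contribute $O(\sqrt\Delta)$. So do the omitted interval $[0,t_k]$ and, by (8), the terms $\Phi_k$ and $\Phi_n$.

*Second sum.* Its martingale part contributes $O(\Delta^{1/4}T^{-1/2})$, by (8) and the Itô isometry. Its drift part is $D+O_1(\alpha\lambda^{-1/2})$.

*Third sum.* Split $\zeta_i$ into $\zeta_i-E_{i-1}\zeta_i$ and $E_{i-1}\zeta_i$. The two parts contribute at most $C\alpha\sqrt{\lambda n}/T$ and $C\alpha\sqrt\lambda\,n\delta/T$.

Altogether,
$$\|\widehat\Gamma_{\alpha,\lambda}-\Gamma_T-D\|_1\le C\Big(\sqrt\Delta+\frac{\alpha}{\sqrt\lambda}+\sqrt{\frac\lambda T}+\delta\sqrt{\frac\lambda\Delta}\Big).\tag{9}$$
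By (6) and (8), $\delta\le C\sqrt\Delta$ and $\|D\|_1\le C\Delta^{1/4}$. Taking $\lambda=\alpha$ proves the upper bound of Theorem 3.3. Apart from adaptedness, the only property of the $y_i$ used here is (6).

### 6.4 Step III. The upper bound of Theorem 3.1

Assume also (A.III). For $f=b$ or $f=\ell$, and $t\in I_i$,
$$E_{i-1}[r(t)f(t)]=f(t_{i-1})\,E_{i-1}\int_{t_{i-1}}^tb\,ds+E_{i-1}\big[r(t)(f(t)-f(t_{i-1}))\big]=O_2(\Delta).\tag{10}$$
Also $E_{i-1}[v(t)-v_{i-1}]=O_2(\Delta)$, so (5) gives $\delta\le C\Delta$. With $\lambda=\min(\alpha\sqrt T,1)$, the right side of (9) is then at most $C(\Delta^{1/4}T^{-1/4}+\sqrt\Delta)$. It remains to bound $D$.

*The regular drift.* Divide the indices into at most $CT\Delta^{-1/4}$ blocks, each of duration at most $C\Delta^{1/4}$. Replacing $\beta^0$ on each block by its initial value changes $D$ by $O_1(\Delta^{1/4}\Delta^{1/8})$.

By (3), $\alpha e_{i-1}=\eta_i-(e_i-e_{i-1})$. By (7) and (8), the sum of $\Delta e_{i-1}$ over a block is therefore $O_4(\Delta^{1/2}\Delta^{1/8})$. Adding the blocks shows that $\beta^0$ contributes $O_1(\Delta^{3/8})$ to $D$.

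*The tracking error.* For $t\in I_i$, Itô's formula gives
$$E[r^2(t)v(t)]=(t-t_{i-1})Ev_{i-1}^2+O(\Delta^{3/2}).$$
Hence (5) and (10) imply
$$E\zeta_i^2=2Ev_{i-1}^2+O(\sqrt\Delta),\qquad E[d_i\zeta_i]=\frac2\Delta\int_{I_i}E[r\ell]\,dt+O(\Delta)=O(\Delta).$$
Consequently,
$$E\eta_i^2=\int_{I_i}\big(E\gamma^2+2c_\alpha^2Ev^2\big)\,dt+O(\Delta^{3/2}).$$
Moreover, $E[e_{i-1}\eta_i]=E[e_{i-1}E_{i-1}\eta_i]=O(\Delta^{5/4})$. Squaring (3), taking expectations and summing, we get
$$(2\alpha-\alpha^2)\sum_{i>k}Ee_{i-1}^2\le T\big(G+2c_\alpha^2Q+C\Delta^{1/4}\big).$$
For $c_\alpha^2=G/(2Q)$ this yields
$$\frac\Delta T\sum_{i>k}Ee_{i-1}^2\le\sqrt{2GQ\Delta}\,\big(1+C\Delta^{1/4}\big).$$

*The irregular drift.* By the Cauchy–Schwarz inequality and the last display, $u$ contributes at most $2B(2GQ\Delta)^{1/4}(1+C\Delta^{1/4})$ to $\|D\|_1$. This proves the upper bound. ∎

### 6.5 Proof of Theorem 3.2

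We use the superposition principle of Trevisan (2016, Theorem 2.5):

> Let $L_t=\frac12A_t:\nabla^2+h_t\cdot\nabla$ on $\mathbb R^d$, with Borel coefficients and $A_t$ symmetric and nonnegative. Let $(\pi_t)$ be a weakly continuous curve of probability measures on a compact time interval. Suppose that $\iint(|A_t|+|h_t|)\,d\pi_t\,dt<\infty$ and that $\partial_t\pi_t=L_t^*\pi_t$ in distributions. Then the martingale problem for $L_t$ has a solution with continuous paths and marginals $\pi_t$.

Fix $i$, and let $\pi_t$ be the law of $\Xi_t$ for $t\in[t_i,t_{i+1}]$. It solves $\partial_t\pi_t=L^*\pi_t$, where $L$ is the generator of $(p,X,Y)$ and does not act on the coordinates that record the past.

Take a jointly measurable version of the variable $H_t$ of Lemma 7.1. Let $S(t,\Xi_t)$ be its conditional expectation given $(t,\Xi_t)$ under $dt\otimes P$. For almost every $t$ it equals $E[H_t|\Xi_t]$, and for the remaining $t$ we set $S=0$.

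Define
$$\tilde L_tF=LF+(\partial_x-S)\Big(\frac a2\,\partial_xF+\chi\,\partial_pF\Big).\tag{11}$$
By Lemma 7.1, the added term has zero integral against $\pi_t$, for every test function $F$ and almost every $t$. Thus the *same* curve solves $\partial_t\pi_t=\tilde L_t^*\pi_t$.

The diffusion matrix of $\tilde L_t$ in the variables $(p,x)$ is
$$\begin{pmatrix}V&\rho\sigma+\chi\\ \rho\sigma+\chi&1+a\end{pmatrix},$$
which is nonnegative by assumption. The drifts of $p$ and $x$ are $b+\partial_x\chi-\chi S$ and $\kappa+\frac12(\partial_xa-aS)$. The terms in $y$ are unchanged. All coefficients are integrable, because tame functions of $(X_t,Y_t)$ and the variables $H_t$ have moments of every order, bounded in $t$.

The superposition principle gives a solution $\Pi_i$ on $[t_i,t_{i+1}]$ with marginals $\pi_t$. Under $\Pi_i$, the coordinates that record the past are constant.

Now concatenate. Suppose that the process has been built up to $t_i$ and that $\tilde\Xi_{t_i}$ has law $\pi_{t_i}$. Continue it with the regular conditional law of $\Pi_i$ given its initial point. The continuation depends on the past only through that point. Hence the martingale problem holds in the filtration of the concatenated process, and the marginals remain $\pi_t$ up to $t_{i+1}$. Induction defines the process on $[0,\infty)$.

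The coordinate $\tilde Y$ solves the well-posed martingale problem of $Y$, which completes (i). Assertion (ii) follows from Itô's formula for $V(\tilde X)$, after enlarging the space to represent the martingale parts by Brownian motions. Assertion (iii) follows from (i), Jensen's inequality and Lemma 7.1(i). ∎

### 6.6 The lower bound of Theorem 3.1

Put
$$a_0=\frac{2B(2GQ\Delta)^{1/4}}{G},\qquad \nu^2=\frac{G}{Q(1+a_0)} .$$
Take the reference model
$$\kappa(x)=-x,\qquad V(x)=\sqrt Q\,e^{\nu x-\nu^2/2},\qquad b=\rho=0.\tag{12}$$
Since $X_t\sim\mathcal N(0,1/2)$, we have $EV(X_t)^2=Q$.

Apply Theorem 3.2 with $\chi=0$ and $a=\pm a_0$, using the variable $H_t$ of Lemma 7.1(ii). Both twins have $\tilde b=\tilde\ell=0$ and $\tilde\gamma^2=(1\pm a_0)\nu^2\tilde v^2$. Therefore
$$E\tilde v^2=Q,\qquad E\tilde\gamma^2=(1\pm a_0)\nu^2Q\le G .$$
Set $\beta^0=\kappa V'+\frac12(1\pm a_0)V''$ and $u=\mp\frac12a_0\nu VS$. By Jensen's inequality and Lemma 7.1(ii),
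$$Eu^2(t)\le\frac{a_0^2\nu^3Q}{4\sqrt{2\Delta}}\,(1+C\sqrt\Delta)=B^2\,\frac{1+C\sqrt\Delta}{(1+a_0)^{3/2}} .$$
This is at most $B^2$ for small $\Delta$, because $a_0$ has order $\Delta^{1/4}$.

The variable $a_0S$ is bounded in every $L^q$, uniformly in $t$ and $\Delta$. This gives (A.II), and also $\|\tilde X_t-\tilde X_s\|_q\le C_q|t-s|^{1/2}$. Since $\beta^0$ is tame and $\tilde X_t$ has the law of $X_t$, the Hölder condition on $\beta^0$ follows. Thus both twins lie in $\mathcal C(K,G,Q,B)$.

An estimator with finite risk has the same expectation in both twins. The sum of its two risks is therefore at least the difference between the two values of $E\Gamma_T$, which is $2a_0\nu^2Q$. One of the risks is at least
$$\frac{a_0G}{1+a_0}\ge2B(2GQ\Delta)^{1/4}-C\sqrt\Delta .\qquad∎$$

### 6.7 Proof of Theorem 3.3

The upper bound was proved in Step II. For the lower bound, let $h=\sqrt\Delta$, and let $Z,W^1,W^2,W^3$ be independent two-sided Brownian motions. Let $X$ and $U$ be the stationary solutions of
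$$dX=-X\,dt+dZ,\qquad dU=-h^{-1}U\,dt+h^{-1/2}dZ .$$
The first model is $dp=e^{X/2}dW^1+dW^2$. It has $v=1+e^X$ and $\gamma=e^X$.

For a smooth function $f$ on $[0,\infty)$ vanishing beyond $1$, write $(f*W)_t=\int_{t-\Delta}^tf\big(\frac{t-s}\Delta\big)\,dW_s$. This variable is $O_q(h)$, and
$$d(f*W)=f(0)\,dW+\Delta^{-1}(f'*W)\,dt.\tag{13}$$
Fix two such functions $\phi,\psi$ with disjoint supports, satisfying $\phi(0)=1$, $\int\phi=0$ and $\int\psi=1$. For small $h$, the equation
$$c=h^2\int\phi^2+c^2\int\psi^2$$
has a root $c=O(h^2)$. The second model is $\tilde p=p+N$, where
$$N=h\big[\sin U\,(\phi*W^2)+\cos U\,(\phi*W^3)\big]-c\,(\psi*W^2).$$
Both models are stationary and ergodic, being shift-covariant functions of Brownian increments.

*Equality of laws.* Condition on $(Z,W^1)$. Then $W^2+N$ is a centered Gaussian process, and $\operatorname{Var}N_t=c\Delta$ by the choice of $c$.

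Let $t'\ge t+\Delta$. The variable $N_t$ is independent of $(W^2_{t'}-W^2_t,\,N_{t'})$, and $\operatorname{Cov}(N_{t'},W^2_{t'}-W^2_t)=-c\Delta$. The increment of $W^2+N$ over $[t,t']$ thus has variance
$$t'-t+2c\Delta-2c\Delta=t'-t .$$
By polarization, $W^2+N$ has Brownian increments on every grid with spacings at least $\Delta$. The two models therefore have the same law of returns on that grid.

*Coefficients.* By (13) and Itô's formula, the drift of $\tilde p$ is $O_q(1)$, and
$$\tilde v=1+e^X+2h\sin U+h^2+hM^2,\qquad M=\cos U\,(\phi*W^2)-\sin U\,(\phi*W^3).$$
The process $M$ is $O_q(h)$, with drift $O_q(1/h)$ and diffusion coefficients $O_q(1)$. So $hM^2$ has drift $O_q(h)$ and diffusion coefficients $O_q(h^2)$. The term $2h\sin U$ has drift $O_q(1)$ and martingale part $2\sqrt h\cos U\,dZ$.

Hence the coefficients are continuous, (A.II) holds uniformly in $\Delta$, and
$$E\tilde\gamma^2-E\gamma^2=4\sqrt h\,E[e^X\cos U]+O(h).$$
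Both $X_t$ and $U_t$ have variance $1/2$, and their covariance is $\sqrt h/(1+h)$. Thus $E[e^X\cos U]=\cos\big(\sqrt h/(1+h)\big)=1+O(h)$. The two-model argument of Section 6.6 completes the proof. ∎

### 6.8 Proof of Theorem 3.5

Let $J=\lceil\Delta^{-1/2}\rceil$ and $\Delta'=2J\Delta$, so that $\Delta'$ has order $\sqrt\Delta$.

*Upper bound.* Let $o_1,\dots,o_{2J}$ be the observations in a block $((l-1)\Delta',l\Delta']$. Their pre-averaged return is
$$\bar r=\frac1J\sum_{j=1}^J(o_{j+J}-o_j)=\int\phi\,dp+\bar\varepsilon .$$
Here $\phi$ is a deterministic step function with values in $[0,1]$, and $\int\phi^2$ has order $\Delta'$. The noise term $\bar\varepsilon$ is Gaussian with variance $2\omega^2/J$, also of order $\Delta'$. Put
$$y_l=\frac{\bar r^2-2\omega^2/J}{\int\phi^2}.$$
Partial sums of the noise form a martingale orthogonal to $\int\sigma\,dW$. Also $\int\phi b\,dt=O_8(\Delta')$, and $v$ changes by $O_8(\sqrt{\Delta'})$ within the block. Expanding $\bar r^2$ therefore gives (6), with $\Delta'$ in place of $\Delta$.

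Step II now yields the risk bound $C\Delta'^{1/4}\le C\Delta^{1/8}$. Discarding an incomplete last block costs $O(\Delta')$.

*Lower bound.* Use (12) with $\nu=Q=1$. In $\Xi_t$, replace the recorded prices by the noisy observations. Repeat Section 6.5, drawing a fresh independent noise variable at each grid time. By Lemma 7.1(iii), $S=O_q(\Delta^{-1/8})$.

The twins with $\chi=0$ and $a=\pm\Delta^{1/8}$ thus lie in $\mathcal C(K)$. Their observations have the same law, and their values of $E\Gamma_T$ differ by $2\Delta^{1/8}$. ∎

## 7 Appendix B: the score of the volatility filter

**Lemma 7.1.** *Take a reference model. For $t\in(t_i,t_{i+1})$ there are random variables $H_t$, continuous in probability in $t$, such that*
$$E[\partial_xF(\Xi_t)]=E[F(\Xi_t)H_t]\qquad\text{for all }F\in C_b^2.\tag{14}$$
*They can be chosen to satisfy the following bounds, uniformly in $i$ and $t$.*

*(i) $\|H_t\|_q\le C_q\Delta^{-1/4}$ for every $q<\infty$.*

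*(ii) In model (12), for small $\Delta$, we also have $E[V(X_t)^2H_t^2]\le Q\big(\nu/\sqrt{2\Delta}+C\big)$. The constants in (i) and (ii) are uniform for $\nu$ in compact subsets of $(0,\infty)$.*

*(iii) In model (12), if $\Xi_t$ records the noisy observations in place of the past prices, (14) holds with $\|H_t\|_q\le C_q\Delta^{-1/8}$.*

*Proof.* Extend $X$ and $Z$ to $[-1,\infty)$ by stationarity. For $0<h\le1$ and $s\le t$, put
$$g(s)=(1-t+s)^+e^{-(t-s)/h},\qquad \xi_s=g'(s)-\kappa'(X_s)g(s).$$
Then $g(t)=1$, $g(-1)=0$ and $|\xi_s|\le Ch^{-1}e^{-(t-s)/h}$.

Let $J_1,\dots,J_{i+1}$ be the intervals $I_1,\dots,I_i,[t_i,t]$. Given $(X,Z,Y)$, the price increments $R_j$ over these intervals are independent Gaussian variables, with means and variances
$$\mu_j=\int_{J_j}b(X)\,ds+\rho\int_{J_j}\sigma(X)\,dZ,\qquad \tau_j=(1-\rho^2)\int_{J_j}V(X)\,ds .$$

The shifted process $X^\epsilon=X+\epsilon g$ solves the equation for $X$ driven by $Z^\epsilon=Z+\int\xi^\epsilon ds$, where
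$$\xi^\epsilon=\epsilon g'+\kappa(X)-\kappa(X^\epsilon).$$
This drift is bounded. By Girsanov's theorem, $(X^\epsilon,Z^\epsilon)$ has the law of $(X,Z)$ under the density $D^\epsilon=\mathcal E(-\int\xi^\epsilon dZ)_t$.

Regard $F(\Xi_t)$ as a function of $(R,X_t)$, suppressing $Y$. With $\varphi$ the Gaussian density,
$$EF(R,X_t)=E\Big[D^\epsilon\int F(r,X_t+\epsilon)\prod_j\varphi(r_j;\mu_j^\epsilon,\tau_j^\epsilon)\,dr\Big],\tag{15}$$
where $\mu_j^\epsilon$ and $\tau_j^\epsilon$ are computed from $(X^\epsilon,Z^\epsilon)$.

We may differentiate (15) at $\epsilon=0$. Indeed, Jensen's inequality gives $\|\tau_j^{-1/2}\|_q\le C_q|J_j|^{-1/2}$. By Taylor's formula and tameness, the variables $D^\epsilon$, $(\mu_j^\epsilon-\mu_j)/\sqrt{\tau_j}$ and $\log(\tau_j^\epsilon/\tau_j)$ are differentiable in every $L^q$, and the last is bounded by $C|\epsilon|$. Finally, $(m,l)\mapsto\varphi(\cdot;m,e^l)$ is continuously differentiable into $L^1(\mathbb R)$, with bounded derivative for bounded $l$.

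Differentiation gives (14) with
$$H_t=\int_{-1}^t\xi\,dZ-\sum_j\Big(\frac{\dot\mu_j}{\sqrt{\tau_j}}N_j+\frac{\dot\tau_j}{2\tau_j}(N_j^2-1)\Big).\tag{16}$$
Here the $N_j=(R_j-\mu_j)/\sqrt{\tau_j}$ are independent standard normal variables, independent of $(X,Z)$, and
$$\dot\mu_j=\int_{J_j}(b'g+\rho\sigma\xi)\,ds+\rho\int_{J_j}\sigma'g\,dZ,\qquad \dot\tau_j=(1-\rho^2)\int_{J_j}V'g\,ds .$$
Continuity in probability is clear from these formulas.

(i) Let $g_j=\max_{s\in J_j}e^{-(t-s)/h}$. Then $\sum_jg_j^2\le2+h/(2\Delta)$, and
$$|\dot\tau_j/\tau_j|\le g_j\sup|V'/V|,\qquad \|\dot\mu_j/\sqrt{\tau_j}\|_q\le C_qg_j\big(1+\sqrt\Delta/h\big).$$
The summands in (16) are conditionally independent and centered. Burkholder's inequality gives
$$\|H_t\|_q\le C_q\Big(h^{-1/2}+\big(1+\sqrt\Delta/h\big)(1+h/\Delta)^{1/2}\Big).$$
Any $h$ of order $\sqrt\Delta$ proves (i).

(ii) Now $\dot\mu_j=0$ and $0\le\dot\tau_j/\tau_j\le\nu g_j$. The function $\xi=g'+g$ is deterministic, with
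$$\int\xi^2\le\frac1{2h}+C,\qquad \operatorname{Cov}\Big(X_t,\int\xi\,dZ\Big)=g(t)=1 .$$
Under the density $V(X_t)^2/Q$, the Gaussian variable $\int\xi\,dZ$ keeps its variance and has mean $2\nu$. Hence
$$E[V(X_t)^2H_t^2]\le Q\Big(\int\xi^2+4\nu^2+\frac{\nu^2}2\sum_jg_j^2\Big)\le Q\Big(\frac1{2h}+\frac{\nu^2h}{4\Delta}+C\Big).$$
Choose $h=\sqrt{2\Delta}/\nu$.

(iii) Split $(0,t]$ into blocks $J_j$ at the multiples of $\Delta'$, as defined in Section 6.8. Let $R_j$ be the vector whose first entry is the price increment over $J_j$. Its other entries are the noisy observations in $J_j$, minus the price at the left endpoint. These vectors, together with the independent variable $\varepsilon_0$, determine the observations and $p(t)$.

Given $X$, the $R_j$ are independent centered Gaussian vectors with invertible covariances
$$\Sigma_j=\Sigma_j^0+\omega^2\operatorname{diag}(0,1,\dots,1),$$
where $\Sigma_j^0$ is the covariance without noise. Under the shift of $X$, the derivative satisfies $0\le\dot\Sigma_j\le\nu g_j\Sigma_j^0$.

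The same differentiation gives (16), with $j$-th summand $\frac12(N_j^\top A_jN_j-\operatorname{tr}A_j)$. Here $N_j$ is a standard normal vector and $A_j=\Sigma_j^{-1/2}\dot\Sigma_j\Sigma_j^{-1/2}\ge0$. The conditional $L^q$ norm of this summand is at most $C_q\operatorname{tr}A_j$. Taking the Schur complement of the first coordinate shows that
$$\operatorname{tr}A_j\le\nu g_j\operatorname{tr}(\Sigma_j^{-1}\Sigma_j^0)\le\nu g_j\big(1+\omega^{-2}\operatorname{tr}\Sigma_j^0\big).$$
Moreover, $\operatorname{tr}\Sigma_j^0\le C\Delta^{-1/2}\int_{J_j}V(X)\,ds=O_q(1)$. Therefore
$$\|H_t\|_q\le C_q\big(h^{-1/2}+(1+h/\Delta')^{1/2}\big),$$
and $h=\Delta^{1/4}$ proves (iii). ∎
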